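# Complete scalarizations of quasiconvex vector optimization problems: a transfer principle and optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with weak efficiency for continuous cone-quasiconvex functions with values in a Banach space, ordered by a closed convex cone with nonempty interior. Consider a pointwise closed family of normalized scalarizing functions of Gerstewitz type which preserve quasiconvexity. We prove that it is a complete scalarization for all such problems, exact and approximate, if and only if it is one for linear problems. Hence the least number of affine pieces in a complete quasiconvexity-preserving scalarization is a Carathéodory number of the polar cone. It never exceeds the dimension of the objective space, whatever the decision space. We also obtain a multiplier rule involving no derivative of the objective. It is exact for polyhedral cones, and approximate for general cones and compact feasible sets. The proofs rest on a new alternative theorem for linearly dependent quasiconvex functions.

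**Key words.** vector optimization, complete scalarization, quasiconvexity, weak efficiency, approximate optimality, alternative theorem, Carathéodory number

**Mathematics subject classification 2020.** 90C29, 90C26, 90C46, 49J35, 52A35

## 1 Introduction

An optimization problem with several criteria is usually solved through a family of scalar problems. Such a family should meet two demands. It should be complete, so that no solution is lost, and its members should keep the convexity properties which make the vector problem tractable.

For convex objectives one argument decides which convex scalarizations are complete. The image of the feasible set plus the ordering cone is convex, so a hyperplane supports it at every weakly efficient value. Replacing the image by a halfspace, one sees that a family which handles linear problems handles all convex ones. For quasiconvex objectives this argument is not available: weighted sums need not be quasiconvex, and the hyperplane need not exist.

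Two answers are known in the quasiconvex case. The first uses the nonlinear function of Gerstewitz [8, 13]. Flores-Bazán and Hernández [7] derived from it complete scalarizations for a unified problem and for its approximate version, and asked which convexity properties pass to the scalar problems. This function does preserve quasiconvexity, but it is a supremum over all the extreme directions of the polar cone, of which there may be infinitely many. See [1, 10] for related characterizations of quasiconvexity, and [3] for other functions representing the order. The second answer uses single linear functionals, assuming that every weighted sum is quasiconvex [6, 11]. Besides these, Helly's theorem gives reductions to $n+1$ functions when the decision space has finite dimension $n$; see [2, 4, 18].

In this paper we characterize the complete families for an arbitrary closed convex cone with nonempty interior. Our main result, Theorem 5.5, concerns closed families of normalized Gerstewitz-type functions which preserve quasiconvexity. Such a family describes the weakly efficient solutions of every continuous quasiconvex problem as soon as it does so for linear problems. Thus the conclusion of the separation argument survives although the hyperplane does not. As a consequence we determine exactly how many affine pieces are needed. For the orthant $\mathbb{R}^m_+$ this is the familiar number $m$. The new information concerns cones whose polar has linearly dependent extreme directions.

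For differentiable objectives with nonvanishing gradients, the principle could be read from first order conditions. For merely continuous ones, which may have flat parts, we replace the gradient by a rigidity property of functions that are averages of quasiconvex functions in several ways (Lemma 4.1). An example shows that convexity of the sublevel sets at the optimal level, which is all that Helly's theorem uses, is not enough.

The paper is organized as follows. Section 2 fixes the notation and the problem. Section 3 identifies the scalarizing functions which preserve quasiconvexity. In Section 4 we prove the alternative theorem and a minimax theorem. Section 5 contains the transfer principle, and Section 6 applies it to piecewise affine scalarizations and to optimality conditions.

## 2 Preliminaries and formulation of the problem

Throughout, $Y$ is a real Banach space and its dual $Y^*$ carries the weak$^*$ topology. We fix a closed convex cone $P\subsetneq Y$, not necessarily pointed, and a point $e\in\operatorname{int}P$. The positive polar cone $P^*$ has the compact, convex and norm bounded base
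$$B\doteq\{p\in P^*:\ \langle p,e\rangle=1\}.$$
We write $\operatorname{co}$, $\operatorname{ri}$ and $\operatorname{ext}$ for the convex hull, the relative interior and the set of extreme points. The Gerstewitz function is
$$\xi(y)\doteq\inf\{t\in\mathbb{R}:\ y\in te-P\}=\max_{p\in B}\langle p,y\rangle .\tag{1}$$
It is negative exactly on $-\operatorname{int}P$. Our hypothesis on the problem is the following.

**Assumption (H):** $K$ is a nonempty convex subset of a real normed space, and $f:K\to Y$ is continuous and $P$-quasiconvex, that is, $\{x\in K: f(x)\in a-P\}$ is convex for every $a\in Y$.

Given a set $S\subsetneq Y$ containing $0$ and a number $\varepsilon\ge0$, the unified problem of [7] is
$$(\mathcal P(\varepsilon e))\qquad \text{find }\bar x\in K\quad f(x)-f(\bar x)\in-\varepsilon e+S\quad\forall\,x\in K .$$
Its solution set is $E_S(\varepsilon e)$. For $S=Y\setminus(-\operatorname{int}P)$ we write $E_W(\varepsilon e)$, and $E_W\doteq E_W(0)$ is the set of weakly efficient solutions. Thus
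$$\bar x\in E_W(\varepsilon e)\iff \inf_{x\in K}\xi(f(x)-f(\bar x))\ge-\varepsilon.\tag{2}$$
For $h:K\to\mathbb{R}$, the set $E(h,K,\varepsilon)$ consists of those $\bar x\in K$ with $h(x)-h(\bar x)\ge-\varepsilon$ for all $x\in K$.

**Definition 2.1.** *A function $g:Y\to\mathbb{R}$ is a* scalarizing function *if*
$$g(y+v)\ge g(y)\quad\text{and}\quad g(y+te)=g(y)+t\qquad\forall\,y\in Y,\ v\in P,\ t\in\mathbb{R}.$$
*It is* normalized *if $g(0)=0$.*

These are precisely the finite functions $\xi_A(y)=\inf\{t: y\in te+A-P\}$ employed in [7]: take $A=\{g\le0\}$. Normalizing subtracts a constant and does not change minimizers. As in [7, 13], a family $G$ is a *complete scalarization* for a given problem if for each $\bar x\in E_W$ there is $g\in G$ with $\bar x\in E(g\circ f,K,0)\subseteq E_W$.

By a *linear problem* we mean the special case in which $f$ is the identity and $K$ is a halfspace
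$$H(q,y)\doteq\{v\in Y:\ \langle q,v-y\rangle\ge0\},\qquad q\in B,\ y\in Y.$$
It satisfies **(H)**, and $y$ is one of its weakly efficient solutions. We denote by $\partial g(y)$ the set of $q\in Y^*$ such that $g(v)\ge g(y)+\langle q,v-y\rangle$ for all $v\in Y$.

**Lemma 2.2.** *Let $g$ be a scalarizing function and $y\in Y$.*

*(a) $g(v)-g(y)\le\xi(v-y)$ for all $v\in Y$. In particular, $\partial g(y)\subseteq B$.*

*(b) $E(g\circ f,K,\varepsilon)\subseteq E_W(\varepsilon e)$ for all $\varepsilon\ge0$.*

*(c) For $q\in B$, the point $y$ minimizes $g$ on $H(q,y)$ if and only if $q\in\partial g(y)$.*

*Proof.* (a): Use $v\in y+\xi(v-y)e-P$ and $\partial\xi(0)=B$.

(b): This follows from (a) and (2).

(c): Sufficiency is clear. Conversely, $v-\langle q,v-y\rangle e\in H(q,y)$ for every $v\in Y$, so minimality gives $g(v)-\langle q,v-y\rangle\ge g(y)$. □

Families of scalarizing functions always carry the topology of pointwise convergence. By (a), all these functions share one Lipschitz constant, and the normalized ones satisfy $-\xi(-y)\le g(y)\le\xi(y)$. By Tychonoff's theorem, a closed family of normalized scalarizing functions is therefore compact.

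We shall apply the next result to $P$ and also to larger closed convex cones.

**Theorem 2.3.** ([1]) *Let $K$ be convex. A function $f:K\to Y$ is $P$-quasiconvex if and only if $p\circ f$ is quasiconvex for every $p\in\operatorname{ext}B$.*

## 3 Scalarizing functions which preserve quasiconvexity

It is observed in [7, 13] that $\xi$ preserves quasiconvexity, whereas a general increasing convex function does not. We begin by describing all the scalarizing functions that do.

**Definition 3.1.** *A scalarizing function $g$ is* admissible *if $g\circ f$ is quasiconvex for every pair $K$, $f$ satisfying* **(H)**. *We denote by $Q$ the set of admissible elements of $B$.*

Admissibility is kept under translations, and under real-valued suprema and pointwise limits. In particular $Q$ is compact, and $\operatorname{ext}B\subseteq Q$ by Theorem 2.3. Membership in $Q$ can be read from the cone.

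**Lemma 3.2.** *Let $q\in B$. Then $q\notin Q$ if and only if there are $u,v\in Y$ such that*
$$\langle q,u\rangle>0,\quad\langle q,v\rangle>0,\quad\min\{\langle p,u\rangle,\langle p,v\rangle\}\le0\ \ \forall\,p\in\operatorname{ext}B.\tag{3}$$

*Proof.* If $q\notin Q$, there are $f$ satisfying **(H)** and points $x\in\,]x_1,x_2[$ such that $q$ is positive at $u=f(x)-f(x_1)$ and at $v=f(x)-f(x_2)$. Theorem 2.3 gives (3).

Conversely, put $f(s)=su$ on $[-1,0]$ and $f(s)=-sv$ on $[0,1]$. A function $p\circ f$ fails to be quasiconvex exactly when $\langle p,u\rangle>0$ and $\langle p,v\rangle>0$. Hence $f$ satisfies **(H)** while $q\circ f$ is not quasiconvex. □

**Proposition 3.3.** *For a scalarizing function $g$ the following assertions are equivalent:*

*(a) $g$ is admissible;*

*(b) $g$ is convex and $\operatorname{ext}\partial g(y)\subseteq Q$ for all $y\in Y$;*

*(c) $g$ is a supremum of functions $\langle p,\cdot\rangle+c$ with $p\in Q$ and $c\in\mathbb{R}$.*

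*Proof.* (a) $\Longrightarrow$ (b): The identity of $Y$ satisfies **(H)**, so $\{g\le0\}$ is convex. The epigraph of $g$ is $\{(y,t): g(y-te)\le0\}$, hence $g$ is convex. As $g$ is continuous, $\partial g(y)$ is nonempty, convex and compact, and its support function is the directional derivative $g'(y;\cdot)$. Put
$$P'\doteq\{v\in Y:\ \langle p,v\rangle\ge0\ \ \forall\,p\in\partial g(y)\}\supseteq P .$$
The Gerstewitz function of $P'$ is $g'(y;\cdot)$. By (1), the base of $(P')^*$ is therefore $\partial g(y)$.

Let $f$ satisfy **(H)** and let $a\in Y$. For $s>0$ the function $y+s(f-a)$ also satisfies **(H)**. Thus
$$x\mapsto g'(y;f(x)-a)=\lim_{s\downarrow0}\frac{g(y+s(f(x)-a))-g(y)}{s}$$
is quasiconvex. Its sublevel set at $0$ is $\{x: f(x)\in a-P'\}$, so $f$ is $P'$-quasiconvex. Theorem 2.3 applied to $P'$ yields $\operatorname{ext}\partial g(y)\subseteq Q$.

(b) $\Longrightarrow$ (c): Choose $p_y\in\operatorname{ext}\partial g(y)$ for each $y$. Then $g=\sup_y\,[g(y)+\langle p_y,\cdot-y\rangle]$.

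(c) $\Longrightarrow$ (a): A supremum of quasiconvex functions is quasiconvex. □

## 4 An alternative theorem for quasiconvex systems

This section does not involve the ordering cone. Here $K$ is a nonempty convex subset of a normed space and $T$ is a nonempty compact Hausdorff space. The function $\varphi:K\times T\to\mathbb{R}$ is continuous, and $\varphi(\cdot,t)$ is quasiconvex for every $t\in T$. By compactness, $x\mapsto\varphi(x,\cdot)$ is continuous from $K$ into $C(T)$.

For a closed set $T'\subseteq T$, let $\mathcal M(T')$ be the weak$^*$ compact set of Radon probability measures on $T$ with support in $T'$. We put
$$\varphi_\mu(x)\doteq\int_T\varphi(x,t)\,d\mu(t),\qquad T(x)\doteq\Big\{t\in T:\ \varphi(x,t)=\max_{t'\in T}\varphi(x,t')\Big\}.$$
The averages $\varphi_\mu$ need not be quasiconvex. The next lemma is the substitute on which all our results depend.

**Lemma 4.1.** *Let $z_1,\dots,z_n\in K$ and $\nu_1,\dots,\nu_n\in\mathcal M(T)$. Assume that $\varphi_{\nu_1}=\dots=\varphi_{\nu_n}$ on $\Delta\doteq\operatorname{co}\{z_1,\dots,z_n\}$. Then for every $\bar x\in\Delta$ there exist $i$ and $t\in\operatorname{supp}\nu_i$ such that $\varphi(\bar x,t)\le\varphi(z_i,t)$.*

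*Proof.* Write $\Sigma_i\doteq\operatorname{supp}\nu_i$, and let $h$ be the common restriction of the $\varphi_{\nu_i}$ to $\Delta$. Suppose on the contrary that
$$\varphi(z_i,t)<\varphi(\bar x,t)\qquad\forall\,i,\ \forall\,t\in\Sigma_i.\tag{4}$$
Express $\bar x$ as a convex combination of the $z_i$ and delete the points of weight zero. We may then assume $\bar x\in\operatorname{ri}\Delta$. Let $L$ be the linear span of $\Delta-\Delta$, and let
$$\Omega\doteq\{x\in\operatorname{ri}\Delta:\ \varphi(x,t)=\varphi(\bar x,t)\ \ \forall\,t\in\Sigma_1\cup\dots\cup\Sigma_n\}.$$
This set contains $\bar x$ and is closed in $\operatorname{ri}\Delta$. We claim that it is also open there. Fix $x_0\in\Omega$.

*Step 1: directions of descent.* By (4) and compactness, $\varphi(x_0,\cdot)-\varphi(z_i,\cdot)$ has a positive minimum on $\Sigma_i$. Take $\theta\in\,]0,1[$ so close to $1$ that this remains true, for every $i$, when $z_i$ is replaced by $x_0+v_i\in\operatorname{ri}\Delta$, where $v_i\doteq\theta(z_i-x_0)$.

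By continuity there is an open ball $D$ of $L$, centred at $0$, with the following property. If $x\in x_0+D$ and $v\in v_i+D$, then $x$ and $x+v$ lie in $\operatorname{ri}\Delta$, and $\varphi(x+v,\cdot)<\varphi(x,\cdot)$ on $\Sigma_i$. For such $x$ and $v$, quasiconvexity gives
$$\varphi(x+sv,t)\le\varphi(x,t)\qquad\forall\,s\in[0,1],\ t\in\Sigma_i .\tag{5}$$
Integrating with respect to $\nu_i$, we get
$$h(x+sv)\le h(x)\qquad\forall\,s\in[0,1].\tag{6}$$

*Step 2: $h$ is constant near $x_0$.* The set $C\doteq\operatorname{co}\{v_1,\dots,v_n\}=\theta(\Delta-x_0)$ is a bounded neighbourhood of $0$ in $L$. Choose $\eta\in\,]0,1]$ with $\eta C\subseteq\frac12D$. Then choose an open ball $D'\subseteq\frac12D$ of $L$, centred at $0$, with $D'-D'\subseteq\eta C$.

Given $x,x'\in x_0+D'$, write $x'-x=\sum_i s_iv_i$ with $s_i\ge0$ and $\sum_i s_i=\eta$. Since $0\in C$, all partial sums lie in $\eta C$. Hence the points $x+s_1v_1+\dots+s_jv_j$ lie in $x_0+D$, and $n$ applications of (6) give $h(x')\le h(x)$. Exchanging $x$ and $x'$, we conclude that $h$ is constant on $x_0+D'$.

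*Step 3: each $\varphi(\cdot,t)$, $t\in\Sigma_i$, is constant near $x_0$.* Let $v\in v_i+D$ and $s\in[0,1]$, and assume that $x$ and $x+sv$ lie in $x_0+D'$. The continuous function $\varphi(x,\cdot)-\varphi(x+sv,\cdot)$ is nonnegative on $\Sigma_i$ by (5), and its $\nu_i$-integral is zero by Step 2. So it vanishes on $\Sigma_i$.

The open set $v_i+D$ contains a basis of $L$. Every point of $x_0+L$ close enough to $x_0$ is joined to $x_0$, inside $x_0+D'$, by short segments parallel to these basis vectors. At such a point $x$ we thus have $\varphi(x,\cdot)=\varphi(x_0,\cdot)$ on $\Sigma_i$. As there are finitely many indices $i$, the claim follows.

Since $\operatorname{ri}\Delta$ is connected, $\Omega=\operatorname{ri}\Delta$. By continuity $\varphi(z_i,\cdot)=\varphi(\bar x,\cdot)$ on $\Sigma_i$, which contradicts (4). □

The lemma says that a point does not belong to the convex hull of certain points preferred to it. The idea of combining a condition of this kind with a fixed point theorem comes from equilibrium theory without transitive preferences [15].

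**Theorem 4.2.** *Let $T_1,\dots,T_N$ be nonempty closed subsets of $T$. Assume one of the following conditions:*

*(i) for every $x\in K$ and $\mu\in\mathcal M(T(x))$ there are $i$ and $\nu\in\mathcal M(T_i)$ with $\varphi_\nu=\varphi_\mu$ on $K$;*

*(ii) for every $\mu\in\mathcal M(T)$ there are $i$ and $\nu\in\mathcal M(T_i)$ with $\varphi_\nu\ge\varphi_\mu$ on $K$.*

*Then exactly one of the following assertions holds:*

*(a) there is $x\in K$ such that $\varphi(x,t)<0$ for all $t\in T$;*

*(b) there is $i$ such that $\max_{t\in T_i}\varphi(x,t)\ge0$ for all $x\in K$.*

*Proof.* The two assertions exclude each other. Suppose that (b) fails, and choose $z_i\in K$ with $\varphi(z_i,\cdot)<0$ on $T_i$. Put $\Delta\doteq\operatorname{co}\{z_1,\dots,z_N\}$ and
$$\mathcal B\doteq\{\varphi_\mu|_\Delta:\ \mu\in\mathcal M(T)\},\qquad\mathcal B_i\doteq\{\varphi_\nu|_\Delta:\ \nu\in\mathcal M(T_i)\}.$$
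The functions $\varphi_\mu$ are equicontinuous on $\Delta$, so the affine map $\mu\mapsto\varphi_\mu|_\Delta$ is continuous from $\mathcal M(T)$ into $C(\Delta)$. Thus $\mathcal B$ and the $\mathcal B_i$ are convex and norm compact.

Fix a probability measure $\lambda$ with support $\Delta$. For $\delta\ge0$, $x\in\Delta$ and $h\in\mathcal B$, set
$$F_\delta(x)\doteq\operatorname*{argmax}_{h'\in\mathcal B}\Big[h'(x)+\delta\int_\Delta h'\,d\lambda\Big],\qquad I(h)\doteq\operatorname*{argmin}_{1\le i\le N}\operatorname{dist}(h,\mathcal B_i).$$
The correspondence $(x,h)\mapsto\operatorname{co}\{z_i:i\in I(h)\}\times F_\delta(x)$ maps the compact convex set $\Delta\times\mathcal B$ into itself. It has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [9] it has a fixed point $(x_\delta,h_\delta)$.

We claim that there are $\bar x\in\Delta$, $h\in\mathcal B$ and a nonempty set $I$ of indices such that
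$$\bar x\in\operatorname{co}\{z_i:\ i\in I\},\qquad h\in\bigcap_{i\in I}\mathcal B_i,\qquad h(\bar x)=\max_{t\in T}\varphi(\bar x,t).\tag{7}$$

Under (i), take $\delta=0$. Then $h_0=\varphi_\mu|_\Delta$ for some $\mu\in\mathcal M(T(x_0))$, so $h_0$ belongs to some $\mathcal B_i$. Hence it belongs to $\mathcal B_i$ for every $i\in I(h_0)$, and (7) holds with $x_0$, $h_0$ and $I(h_0)$.

Under (ii), let $\delta>0$. There is $h'\in\bigcup_i\mathcal B_i$ with $h'\ge h_\delta$. Since $h_\delta\in F_\delta(x_\delta)$ and $\lambda$ has full support, $h'=h_\delta$. So again $h_\delta\in\mathcal B_i$ for every $i\in I(h_\delta)$. Choose a sequence $\delta\downarrow0$ along which $I(h_\delta)$ is constant and $(x_\delta,h_\delta)$ converges. The limit satisfies (7).

Now write $h=\varphi_{\nu_i}|_\Delta$ with $\nu_i\in\mathcal M(T_i)$, for $i\in I$. The last relation in (7) forces $\operatorname{supp}\nu_i\subseteq T(\bar x)$. Lemma 4.1 provides $i\in I$ and $t\in\operatorname{supp}\nu_i$ such that
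$$\max_{t'\in T}\varphi(\bar x,t')=\varphi(\bar x,t)\le\varphi(z_i,t)<0 .$$
This is (a). □

**Corollary 4.3.** *Let $k\ge1$. Assume that every finite convex combination of the functions $\varphi(\cdot,t)$ is majorized on $K$ by a convex combination of $k$ of them. Then*
$$\inf_{x\in K}\max_{t\in T}\varphi(x,t)=\max_{t_1,\dots,t_k\in T}\ \inf_{x\in K}\ \max_{1\le j\le k}\varphi(x,t_j).$$

*Proof.* Finitely supported measures are dense in $\mathcal M(T)$, and those supported by at most $k$ points form a compact set. Hence every $\varphi_\mu$ is majorized by some $\varphi_\nu$ with $\nu$ supported by at most $k$ points.

Let $\alpha$ be the left-hand side. No $k$-tuple gives a larger value, and we may assume $\alpha>-\infty$. Suppose that every $k$-tuple gives a smaller value. Then the open sets $\{t:\varphi(z,t)<\beta\}^k$, with $z\in K$ and $\beta<\alpha$, cover $T^k$. Take a finite subcover by nonempty sets, given by pairs $(z_i,\beta_i)$, and let $T_i\doteq\{t:\varphi(z_i,t)\le\beta_i\}$. For $\varphi-\alpha$, condition (ii) of Theorem 4.2 holds while both alternatives fail, which is impossible. □

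**Remark 4.4.** For $k=1$ the hypothesis is concavelikeness in the sense of Fan [5], and the corollary belongs with the minimax theorems of Sion [16] and Terkelsen [17]. For convex $\varphi(\cdot,t)$ and any $k$, it follows from Fan's theorem. We know of no earlier result covering quasiconvex functions and $k\ge2$ without a bound on the dimension of $K$.

## 5 The transfer principle for (approximate) weak efficiency

We return to vector problems. The first result compares optimal values.

**Theorem 5.1.** *Let $G$ be a nonempty compact family of admissible functions, and let $g_0\doteq\max_{g\in G}g$. The following assertions are equivalent:*

*(a) for every pair $K$, $f$ satisfying* **(H)**,
$$\inf_{x\in K}g_0(f(x))=\max_{g\in G}\ \inf_{x\in K}g(f(x));\tag{8}$$

*(b) equality (8) holds for every linear problem;*

*(c) whenever $y\in Y$ and $q\in\partial g_0(y)$, there is $g\in G$ with $g(y)=g_0(y)$ and $q\in\partial g(y)$.*

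*Proof.* Note that $g_0$ is finite and admissible. The implication (a) $\Longrightarrow$ (b) is trivial.

(b) $\Longrightarrow$ (c): If $q\in\partial g_0(y)$, the infimum of $g_0$ on $H(q,y)$ is $g_0(y)$. So some $g\in G$ satisfies $g(v)\ge g_0(y)\ge g(y)$ for all $v\in H(q,y)$. Thus $g(y)=g_0(y)$, and $q\in\partial g(y)$ by Lemma 2.2(c).

(c) $\Longrightarrow$ (a): Let $\alpha$ be the left-hand side of (8). We may assume $\alpha>-\infty$. Suppose that $\inf_K g\circ f<\alpha$ for every $g\in G$. By compactness of $G$ there are $z_1,\dots,z_N\in K$ and $\beta<\alpha$ such that
$$\min_{1\le i\le N}g(f(z_i))<\beta\qquad\forall\,g\in G.\tag{9}$$
Let $\Delta\doteq\operatorname{co}\{z_1,\dots,z_N\}$, and let $R$ be a bound for $|g_0(y)-\langle p,y\rangle|$ over $y\in f(\Delta)$ and $p\in B$. Define
$$T\doteq\{(p,c)\in Q\times[-R,R]:\ \langle p,\cdot\rangle+c\le g_0\text{ on }Y\},$$
$$\varphi(x,(p,c))\doteq\langle p,f(x)\rangle+c-\alpha,\qquad T_i\doteq\{t\in T:\ \varphi(z_i,t)\le\beta-\alpha\},$$
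the empty $T_i$ being discarded. The space $T$ is compact. The function $\varphi$ is continuous on $\Delta\times T$ because $B$ is norm bounded, and it is quasiconvex in $x$ by the definition of $Q$.

Fix $x\in\Delta$ and put $y=f(x)$. For $p\in Q\cap\partial g_0(y)$ let $\tau(p)\doteq(p,g_0(y)-\langle p,y\rangle)\in T$. Such $p$ exist by Proposition 3.3. Therefore
$$\max_{t\in T}\varphi(x,t)=g_0(y)-\alpha\ge0,\qquad T(x)=\tau(Q\cap\partial g_0(y)).\tag{10}$$

We check condition (i) of Theorem 4.2 on $\Delta$. Let $\mu\in\mathcal M(T(x))$, and let $q\in\partial g_0(y)$ be the barycentre of its first marginal. By (10),
$$\varphi_\mu(x')=\langle q,f(x')-y\rangle+g_0(y)-\alpha\qquad\forall\,x'\in\Delta.\tag{11}$$
Choose $g$ as in (c). Then $\partial g(y)\subseteq\partial g_0(y)$. By Proposition 3.3 and the Krein–Milman theorem, $q$ lies in the closed convex hull of the compact set $Q\cap\partial g(y)$. Hence $q$ is the barycentre of a probability measure on this set [14, Proposition 1.2].

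Let $\nu$ be the image of that measure under $\tau$. Formula (11) holds for $\nu$ too, so $\varphi_\nu=\varphi_\mu$. By (9) there is $i$ with $g(f(z_i))<\beta$. For $p\in Q\cap\partial g(y)$ we then have
$$\varphi(z_i,\tau(p))+\alpha=g(y)+\langle p,f(z_i)-y\rangle\le g(f(z_i))<\beta .$$
Thus $\nu\in\mathcal M(T_i)$, and (i) holds.

Alternative (a) of Theorem 4.2 fails by (10). Alternative (b) fails because $\varphi(z_i,\cdot)<0$ on $T_i$. This contradiction proves (8). □

For a normalized scalarizing function $g$, put $S_g\doteq\{g\ge0\}$. These are the closed preference sets considered in [7], and
$$\bar x\in E_{S_g}(\varepsilon e)\iff\inf_{x\in K}g(f(x)-f(\bar x))\ge-\varepsilon.\tag{12}$$
For the unified problem, Theorem 5.1 takes the following form.

**Corollary 5.2.** *Suppose that* **(H)** *holds. Let $G$ be a nonempty closed family of normalized admissible functions, and let $S\doteq\bigcup_{g\in G}S_g$. If each halfspace $H(q,y)$ contained in $S$ is contained in some $S_g$, $g\in G$, then*
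$$E_S(\varepsilon e)=\bigcup_{g\in G}E_{S_g}(\varepsilon e)\qquad\forall\,\varepsilon\ge0 .$$

*Proof.* We have $S=S_{g_0}$. If $g_0$ has a finite infimum $\alpha$ on $H=H(q,y)$, then $H-\alpha e\subseteq S$. So $H-\alpha e\subseteq S_g$ for some $g\in G$, that is, $g\ge\alpha$ on $H$. Thus Theorem 5.1(b) holds. Apply (8) to $f-f(\bar x)$ and use (12). □

**Corollary 5.3.** *Suppose that* **(H)** *holds. Let $G$ be a closed family of normalized admissible functions such that $\bigcup_{g\in G}\partial g(0)=B$. Given $\varepsilon\ge0$ and $\bar x\in K$, we have $\bar x\in E_W(\varepsilon e)$ if and only if there is $g\in G$ with*
$$g(f(x)-f(\bar x))\ge-\varepsilon\qquad\forall\,x\in K .$$

*Proof.* Let $y\in Y$ and $q\in\partial\xi(y)$, so that $q\in B$ and $\langle q,y\rangle=\xi(y)$. Take $g\in G$ with $q\in\partial g(0)$. Then $q\le g\le\xi$, whence $g(y)=\xi(y)$ and $q\in\partial g(y)$. So $g_0=\xi$ and Theorem 5.1(c) holds. Apply (8) to $f-f(\bar x)$ and use (2). □

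For $\varepsilon=0$ this statement involves the single level $f(\bar x)$. One might therefore expect quasiconvexity at the point $\bar x$, as studied in [7, Section 6], to be sufficient. It is not.

**Example 5.4.** Let $Y=\mathbb{R}^3$, $e=(0,0,1)$ and $p_j=(\cos\frac{j\pi}{3},\sin\frac{j\pi}{3},1)$, with $j$ taken modulo $6$. Let $P=\{y:\langle p_j,y\rangle\ge0\ \forall j\}$, so that $B$ is a regular hexagon. For $j=0,2,4$ put $g_j=\max\{p_{j+3},p_{j+4},p_{j+5},p_{j+6}\}$. The sets $\partial g_j(0)$ are three halves of the hexagon, and they cover it. On $K=\mathbb{R}^2$ define
$$f(r\cos\theta,r\sin\theta)=r\big(\cos\theta,\ \sin\theta,\ \tfrac1{10}\sin3\theta\big),\qquad r\ge0.$$
Then $p_j\circ f=r[\cos(\theta-\frac{j\pi}{3})+\frac1{10}\sin3\theta]$.

The bracket changes sign when $\theta$ is replaced by $\theta+\pi$. It can vanish only on the two arcs where $|\cos(\theta-\frac{j\pi}3)|\le\frac1{10}$, and it is strictly monotone on each of them. Hence all the sets $\{p_j\circ f<0\}$ and $\{p_j\circ f\le0\}$ are halfplanes.

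Moreover $\xi\circ f\ge r(\frac{\sqrt3}2-\frac1{10})\ge0$, so $0\in E_W$. Nevertheless, for each $j=0,2,4$, the function $g_j\circ f$ takes the value $-\frac1{10}$ at $r=1$, $\theta=\frac{j\pi}3+\frac\pi2$.

We can now establish our main result.

**Theorem 5.5.** *Let $G$ be a closed family of normalized admissible functions. The following assertions are equivalent:*

*(a) $G$ is a complete scalarization for every linear problem;*

*(b) $\bigcup_{g\in G}\partial g(y)=B$ for every $y\in Y$;*

*(c) for every pair $K$, $f$ satisfying* **(H)** *and every $\varepsilon\ge0$,*
$$E_W(\varepsilon e)=\bigcup_{g\in G}E(g\circ f,K,\varepsilon);$$

*(d) $G$ is a complete scalarization for every problem satisfying* **(H)**.

*Proof.* (a) $\Longrightarrow$ (b): Let $q\in B$ and $y\in Y$. The point $y$ is weakly efficient in $H(q,y)$, so it minimizes some $g\in G$ there. By Lemma 2.2(c), $q\in\partial g(y)$. The other inclusion is in Lemma 2.2(a).

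(b) $\Longrightarrow$ (c): One inclusion is Lemma 2.2(b). For the other, let $\bar x\in E_W(\varepsilon e)$ and $\bar y=f(\bar x)$. The functions $g(\bar y+\cdot)-g(\bar y)$, $g\in G$, are normalized and admissible. They form a compact family, being a continuous image of $G$. By (b), their subdifferentials at $0$ cover $B$. Corollary 5.3 gives $g\in G$ with $g(f(x))-g(f(\bar x))\ge-\varepsilon$ for all $x\in K$.

The implications (c) $\Longrightarrow$ (d) $\Longrightarrow$ (a) are immediate. □

## 6 Piecewise affine scalarizations and optimality conditions

### 6.1 The number of affine pieces

The scalarizations of $E_W$ in [7, 13] use translates of $\xi$, each having the whole of $B$ as a subdifferential. We now find how far they can be simplified.

Let $\kappa(P)$ be the least $k$ such that every point of $B$ is a convex combination of $k$ points of $Q$, with $\kappa(P)=\infty$ if there is none. If $Y$ is finite dimensional, then $\dim B\le\dim Y-1$. Since $\operatorname{ext}B\subseteq Q$, the theorems of Minkowski and Carathéodory give
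$$\kappa(P)\le\dim Y .$$

**Theorem 6.1.** *For an integer $k\ge1$ the following assertions are equivalent:*

*(a) $k\ge\kappa(P)$;*

*(b) whenever* **(H)** *holds, $\varepsilon\ge0$ and $\bar x\in E_W(\varepsilon e)$, there are $p_1,\dots,p_k\in Q$ such that*
$$\max_{1\le j\le k}\langle p_j,f(x)-f(\bar x)\rangle\ge-\varepsilon\qquad\forall\,x\in K;$$

*(c) the admissible functions which are maxima of at most $k$ continuous affine functions form a complete scalarization for every problem satisfying* **(H)**.

*Proof.* (a) $\Longrightarrow$ (b): The family of all functions $\max\{p_1,\dots,p_k\}$ with $p_j\in Q$ is a continuous image of $Q^k$, hence compact. Its subdifferentials at $0$ are the sets $\operatorname{co}\{p_1,\dots,p_k\}$, which cover $B$. Apply Corollary 5.3.

(b) $\Longrightarrow$ (c): Take $\varepsilon=0$ and $g=\max_j\langle p_j,\cdot-f(\bar x)\rangle$, and use Lemma 2.2(b).

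(c) $\Longrightarrow$ (a): Let $q\in B$. The linear problem on $H(q,0)$ and Lemma 2.2(c) provide a member $g$ of the family with $q\in\partial g(0)$. This subdifferential is a polytope with at most $k$ vertices, and these belong to $Q$ by Proposition 3.3. □

In particular, if $\dim Y=m$, every weakly efficient solution of a problem satisfying **(H)** is a weak Pareto minimum of $m$ quasiconvex criteria $p_j\circ f$. This holds for any decision space and any number of extreme directions of $P^*$.

**Example 6.2.** Let $P$ be polyhedral, so that $B$ is a polytope. If $q\in B$ is not a vertex, then no vertex is proportional to $q$. Hence there is $w\in\ker q$ at which no vertex vanishes. For small $\delta>0$, the vectors $u=\delta e+w$ and $v=\delta e-w$ satisfy (3). Thus $Q=\operatorname{ext}B$. Since finitely many polytopes of lower dimension cannot cover $B$, we get $\kappa(P)=\dim B+1$.

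Corollary 5.3 says more. Fix any covering of $B$ by polytopes spanned by vertices of $B$, for instance a triangulation. Under **(H)**, $E_W$ is the union of the weak Pareto sets of the criteria $p\circ f$ attached to the vertices of each piece.

This cannot be obtained by separating $f(K)$ from $f(\bar x)-\operatorname{int}P$. For the function built from $u$ and $v$ in Lemma 3.2, the point $0$ is weakly efficient, since (3) excludes $u,v\in\operatorname{int}P$. Yet it minimizes no $p\circ f$ with $p\in B$, because $u+v=2\delta e$.

**Example 6.3.** Let $Y$ be the space of polynomials of degree at most $d$, where $d\ge2$. Let $P$ consist of those which are nonnegative on $[0,1]$, and let $e=1$. Then $B$ is the convex hull of the evaluations at points of $[0,1]$, and these are its extreme points.

If $q\in B$ is not an evaluation, put $m=\langle q,t\rangle\in[0,1]$, so that $\langle q,(t-m)^2\rangle>0$. The two polynomials $(t-m)^2\pm(t-m)$ satisfy (3), because $(t-m)^2\le|t-m|$ on $[0,1]$. So $Q$ consists of the evaluations.

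Every point in the convex hull of the curve $(t,\dots,t^d)$, $0\le t\le1$, is a convex combination of $\lfloor d/2\rfloor+1$ points of the curve, and no smaller number works for all points [12]. Therefore
$$\kappa(P)=\lfloor d/2\rfloor+1,\qquad\text{whereas}\qquad\dim Y=d+1 .$$

### 6.2 A multiplier rule

For convex problems, a multiplier at $\bar x$ is a functional $q\in B$ such that $\bar x$ minimizes $q\circ f$. Example 6.2 shows that this notion is too strong under quasiconvexity. We keep one of its consequences instead.

**Definition 6.4.** *Let $\bar x\in K$ and $\varepsilon\ge0$. A functional $q\in B$ is an* $\varepsilon$-multiplier *at $\bar x$ if $\bar x\in E(g\circ f,K,\varepsilon)$ for every admissible $g$ with $q\in\partial g(f(\bar x))$.*

**Theorem 6.5.** *Suppose that* **(H)** *holds, and let $\bar x\in K$.*

*(a) If $P$ is polyhedral and $\varepsilon\ge0$, then $\bar x\in E_W(\varepsilon e)$ if and only if there is an $\varepsilon$-multiplier at $\bar x$.*

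*(b) If $K$ is compact, then $\bar x\in E_W$ if and only if there is an $\varepsilon$-multiplier at $\bar x$ for every $\varepsilon>0$.*

*Proof.* Put $\bar y=f(\bar x)$. The admissible function $\xi(\cdot-\bar y)$ has subdifferential $B$ at $\bar y$. By (2), this proves sufficiency in both cases.

Suppose that there is no $\varepsilon$-multiplier. For each $q\in B$ choose an admissible $g$ and a point $z_q\in K$ with $q\in\partial g(\bar y)$ and $g(f(z_q))-g(\bar y)<-\varepsilon$. Let $\sigma_q$ be the support function of $\partial g(\bar y)$. By Proposition 3.3 it is a supremum of elements of $Q$, so it is normalized and admissible. Moreover,
$$q\in\partial\sigma_q(0),\qquad\sigma_q(f(z_q)-\bar y)<-\varepsilon .$$
Corollary 5.3 applies to the closure $G$ of $\{\sigma_q:q\in B\}$.

(a): Here $Q$ is finite by Example 6.2. So there are finitely many functions $\sigma_q$, and they make up all of $G$. The corollary gives $\bar x\notin E_W(\varepsilon e)$.

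(b): Let $\varepsilon>0$. Each $g\in G$ is the limit of a net $(\sigma_{q_\gamma})$, and along a subnet $z_{q_\gamma}\to z\in K$. Since the $\sigma_q$ share a Lipschitz constant, $g(f(z)-\bar y)\le-\varepsilon<0$. The corollary gives $\bar x\notin E_W$. □

**Remark 6.6.** By Theorem 6.5(a), closedness of $G$ is superfluous in Theorem 5.5 when $P$ is polyhedral. We do not know whether it can be dropped for general cones, nor whether continuity of $f$ can be weakened to $P$-lower semicontinuity. Our results concern closed preference sets, and nothing is claimed for the efficient or strictly efficient solutions also treated in [7].
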